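# Robust Conditional Probabilities of Partial Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

How small can a conditional probability be when only the pairwise marginals along a tree are known? Wald and Globerson gave an exact ratio formula for the case where the query and the evidence together fix every variable. We prove such a formula for all product events, so features may be missing, labels may be queried separately, and variables may be continuous. Its numerator is given by one minimum cut on any tree. For higher-order marginals, we show that the formula holds in general exactly when the marginals admit a junction tree. We also settle a precise form of Wald and Globerson's max-flow conjecture. Their denominator has a polynomial-size budgeted flow representation on caterpillars, and on no other tree.

## 1 Introduction

A classifier that acts only on its confident predictions needs conditional probabilities it can trust. A fitted model supplies them only to the extent that its assumptions hold. Wald and Globerson [17] instead minimize $p(y\mid x)$ over all distributions with given pairwise marginals. When the pairs form a tree, their main theorem states that

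$$
\min_p p(y\mid x)=\frac{\min_p p(x,y)}{\min_p p(x,y)+\max_p\sum_{\bar y\ne y}p(x,\bar y)}. \tag{1}
$$

Here $(x,y)$ must assign a value to every variable. This excludes the probability of one label in a structured output, and the probability of a labeling when some feature is missing.

Missing variables cannot simply be discarded. Let $H$ be an unobserved fair bit with three neighbors $X_1,X_2,Y$. Suppose each neighbor differs from $H$ with probability $0.01$, given either value of $H$. Deleting $H$ leaves three fair bits with no pairwise information, and the best lower bound on $p(Y=1\mid X_1=X_2=1)$ is then $0$. The sharp bound from the full tree is $97/99$.

We extend (1) to arbitrary product events and determine the limits of this extension.

- The ratio formula holds for every product query, with any evidence satisfying a closure condition that includes all product events (Theorem 4.1).
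- For product evidence, its two terms are computed by a maximum flow and a linear program (LP), both of linear size (Theorem 4.2).
- It holds for continuous variables (Theorem 4.3).
- It holds for marginals on a junction tree, and fails for every other pattern of marginals (Theorem 4.4).
- The max-flow connection found in [17] for chains extends to caterpillars and no further (Theorem 5.1).

## 2 Problem Setup

We treat features and labels alike, as variables $Z_i\in\Omega_i$ indexed by $V=\{1,\dots,n\}$, and write $\Omega=\prod_i\Omega_i$. Unless stated otherwise, the domains are finite and $G=(V,E)$ is a tree with degrees $d_i$. We fix a root $r$ and write $\mathrm{pa}(i)$ for the parent of $i$.

We are given the node and edge marginals $\mu=(\mu_i,\mu_{ij})$ of an unknown distribution. Let $\mathcal P(\mu)$ be the set of all distributions with these marginals, and let $N$ be the number of nonzero entries of $\mu$. For an event $F$, put

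$$
L(F)=\min_{p\in\mathcal P(\mu)}p(F),\qquad U(F)=\max_{p\in\mathcal P(\mu)}p(F).
$$

A *box* is an event $A=\prod_iA_i$. A variable is left unspecified by taking $A_i=\Omega_i$. We write $S\preceq A$ if $S_i\subseteq A_i$ for all $i$, with empty sides allowed. The Hunter–Worsley functional [9, 18] of a box $S$ is

$$
I(S;\mu)=\sum_i(1-d_i)\mu_i(S_i)+\sum_{ij\in E}\mu_{ij}(S_i\times S_j).
$$

Unlike [17], we do not truncate it at zero.

### 2.1 The Robust Conditionals Problem for Events

Given a query $A$ and evidence $B$ with $U(B)>0$, we seek

$$
R(A\mid B)=\inf\{p(A\mid B):p\in\mathcal P(\mu),\ p(B)>0\}.
$$

Replacing $A$ by $A\cap B$, we assume $A\subseteq B$. Since $p(A\mid B)$ increases with $p(A)$ and decreases with $p(B\setminus A)$,

$$
R(A\mid B)\ \ge\ \frac{L(A)}{L(A)+U(B\setminus A)}. \tag{2}
$$

We read $0/0$ as $1$, which is the value of $R$ whenever $U(B\setminus A)=0$. Equality holds in (2) if a single distribution attains both $L(A)$ and $U(B\setminus A)$. Our main task is to show that one does.

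## 3 Related Work

The closest result is Theorem 4.1 of Wald and Globerson [17], which gives equality in (2) when $A$ is one assignment and $B$ fixes some of its coordinates. Their result also covers box evidence, by attaching indicator variables as leaves. That device does not remove the restriction on the query. The value of $L$ at one assignment is due to Dobra and Fienberg [6] and Fromer and Globerson [8].

The arXiv source of [17] contains a commented-out passage stating, without proof, that $L(A)=\max_{S\preceq A}I(S;\mu)$ and that $I$ is supermodular. That formula should be credited to its authors. We prove it together with the simultaneous optimality that conditioning requires.

Bounds from overlapping marginals were studied by Rüschendorf [15], using Bonferroni inequalities and conditioning. Padmanabhan and Natarajan [13] give tight LP bounds for sums of Bernoulli variables on trees. Tabri [16] obtains a minimum-cut lower bound and a fractional-packing upper bound for a joint distribution function, given univariate marginals and incomplete records. The same contrast between cuts and packings appears in our setting.

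Polynomial-time solvability alone can be obtained for box queries from the ellipsoid method and dynamic programming, along the lines of [1, 13]. Our contribution is the exact form of the optimum. On general graphs, computing $L$ is NP-hard even for one assignment and marginals known to be feasible [10].

The right side of (2) is the Fagin–Halpern conditioning rule [7]. It is exact for belief functions and, more generally, for supermodular lower probabilities. That theory does not apply here, because $L$ is not supermodular. For two fair bits joined through a constant variable, the events $\{00,01\}$ and $\{00,10\}$ have lower probability $1/2$, as does their union, while their intersection has lower probability $0$.

Our main proof uses the swap moves known from Markov bases of decomposable models [5].

## 4 Calculating Robust Conditionals of Events

We first state the ratio formula and show how to evaluate it. We then pass to continuous variables and to higher-order marginals. All proofs are in the appendix.

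### 4.1 From Single Assignments to Boxes

**Definition 1.** An event $B\supseteq A$ is *$A$-stable* if $(a_K,z_{V\setminus K})\in B$ for all $a\in A$, $z\in B$ and $K\subseteq V$.

Every box containing $A$ is $A$-stable, and so is every union of such boxes. An example is the event that at most $k$ variables fall outside their sets $A_i$.

**Theorem 4.1.** *Let $\mu$ be marginals on a tree, $A$ a box, and $B$ an $A$-stable event with $U(B)>0$. Some $p\in\mathcal P(\mu)$ satisfies both $p(A)=L(A)$ and $p(B\setminus A)=U(B\setminus A)$. Moreover,*

$$
R(A\mid B)=\frac{L(A)}{L(A)+U(B\setminus A)},\qquad L(A)=\max_{S\preceq A}I(S;\mu). \tag{3}
$$

If $A=\{x\}$, every other $S\preceq A$ has an empty side, and the maximum reduces to $\max\{0,I(\{x\};\mu)\}$. This recovers (1).

For larger boxes the maximization is essential. In the example of Section 1, $A=\{X_1=X_2=Y=1\}$ has $I(A;\mu)=-1/2$. The best sub-box also sets $H=1$, and gives $L(A)=0.5-3(0.005)=0.485$. The leaves can be coupled freely given $H$, and each value of $H$ allows mass $0.005$ in $B\setminus A$. Hence $U(B\setminus A)=0.01$ and $R(A\mid B)=97/99$.

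Summing bounds for single assignments is no substitute. Attach to $H$ two further unobserved fair bits, each independent of $H$. The answer is still $97/99$, but every assignment now has lower probability zero.

### 4.2 Evaluating the Two Terms

Define a network $\mathcal N(A,\mu)$ with a source $s$, a sink $t$, and a node $(i,a)$ for each $a\in A_i$. For $b\notin A_i$, the symbol $(i,b)$ denotes $t$. The arcs are:

- $s\to(r,b)$, of capacity $\mu_r(b)$, for $b\in\Omega_r$;
- $(\mathrm{pa}(i),a)\to(i,b)$, of capacity $\mu_{\mathrm{pa}(i),i}(a,b)$, for $i\ne r$, $a\in A_{\mathrm{pa}(i)}$ and $b\in\Omega_i$.

For a box $B$, let $\mathcal M(B)$ be the cone of nonnegative vectors $\nu=(\nu_i,\nu_{ij})$ such that each $\nu_{ij}$ has marginals $\nu_i,\nu_j$ and each $\nu_i$ vanishes outside $B_i$. Write $|\nu|$ for the common total mass of the $\nu_i$.

**Theorem 4.2.** *Let $\mu$ be marginals on a tree and let $A\subseteq B$ be boxes. Then*

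$$
L(A)=1-\operatorname{maxflow}\mathcal N(A,\mu), \tag{4}
$$

$$
U(B\setminus A)=\max_{\nu\in\mathcal M(B),\ \nu\le\mu}\operatorname{maxflow}\mathcal N(A,\nu). \tag{5}
$$

*The network in (4) has $O(N)$ arcs of positive capacity. Maximizing jointly over $\nu$ and the flow makes (5) an LP with $O(N)$ variables and constraints.*

For empirical marginals from polynomially many samples, (4) can be evaluated in randomized time $N^{1+o(1)}$ [3].

### 4.3 Continuous Variables

**Theorem 4.3.** *Let the $\Omega_i$ be standard Borel spaces and let $\mu$ be marginals on a tree.*

*(a) Theorem 4.1 holds for Borel boxes $A\subseteq B$, with the maximum in (3) replaced by a supremum over Borel boxes $S\preceq A$.*

*(b) If every $\Omega_i=\mathbb R$, there is one $p\in\mathcal P(\mu)$ such that, for all real $t$,*

$$
p\big(\max_iZ_i\le t\big)=L\big((-\infty,t]^n\big)=\sup_{S\preceq(-\infty,t]^n}I(S;\mu).
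$$

Part (b) extends the maximally dependent random variables of Lai and Robbins [12] from univariate marginals to pairwise marginals on any tree.

### 4.4 Which Patterns of Marginals Admit the Formula

Now suppose the domains are finite and we know the marginals of $Z_C$ for $C$ in a family $\mathcal H$ of sets covering $V$. A *junction tree* is a tree on $\mathcal H$ in which the sets containing any given variable form a connected subtree. An event is *local* if it has the form $\{z:z_C\in A_C\text{ for all }C\in\mathcal H\}$. Every box is local.

**Theorem 4.4.**

*(a) If $\mathcal H$ has a junction tree, then (2) is an equality for all local events $A\subseteq B$ with $U(B)>0$.*

*(b) If $\mathcal H$ has no junction tree, there are finite domains, feasible marginals, and boxes $A\subseteq B$ with $|A|=1$, such that the left side of (2) is $1/2$ and the right side is $0$.*

## 5 Combinatorial Algorithms and the Max-Flow Conjecture

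We return to trees and to a single assignment $x$ in a box $B$. Wald and Globerson observe that on a chain, $U(B\setminus\{x\})$ is a maximum flow under a budget constraint. They conjecture that the connection extends beyond chains [17, §5.2]. The conjecture is informal, so we fix a broad interpretation.

**Definition 2.** An *$(M,h,C)$ flow representation* of a quantity expresses it as the maximum flow value in a network with $M$ arcs, subject to $h$ additional linear inequalities on the arc flows, called budgets. Budget coefficients are integers of absolute value at most $C$, where $C\ge1$. Finite capacities and right-hand sides are integer combinations of entries of $\mu$. The construction may otherwise depend arbitrarily on the instance.

A *caterpillar* is a tree consisting of a path with leaves attached. An example is a chain of labels, each with its own features.

**Theorem 5.1.** *Let $G$ be a tree.*

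*(a) If $G$ is a caterpillar, then $U(B\setminus\{x\})$ always has an $(O(N),1,1)$ flow representation.*

*(b) Otherwise, for every $k\ge1$ there is an instance of (1) on $G$, with domains of size $O(k)$, for which every $(M,h,C)$ flow representation of $U(B\setminus\{x\})$ satisfies*

$$
(MC)^h\ge2^k.
$$

Thus in case (b), an ordinary max-flow representation does not exist at any size. If $M$ and $C$ are polynomial in $k$, then $\Omega(k/\log k)$ budgets are needed.

The proof shows that (1), on a fixed tree with seven nodes, computes the fractional matching number of an arbitrary 3-partite hypergraph. This also suggests a computational barrier, since Průša and Werner [14] reduce general linear programming to the LP relaxation of three-dimensional matching in nearly linear time. Theorem 5.1 does not rely on their result.

## 6 Discussion

The ratio formula for robust conditionals survives missing features, partial queries and continuous domains. The junction-tree property is exactly what it requires of the marginals. Its two terms behave differently: the lower probability is a flow problem on every tree, while the competing mass has a small budgeted flow representation only on caterpillars.

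We have treated exact marginals and lower conditionals. It would be useful to know what remains of (3) when the marginals are only known to lie in confidence regions. Another question is whether (5) can be approximated quickly enough for use inside a training loop.

---

# Proofs

We begin with two standard facts about trees.

**Realization.** Every $\nu\in\mathcal M(B)$ is the marginal vector of a nonnegative measure on $B$, namely

$$
\nu_r(z_r)\prod_{i\ne r}\frac{\nu_{\mathrm{pa}(i),i}(z_{\mathrm{pa}(i)},z_i)}{\nu_{\mathrm{pa}(i)}(z_{\mathrm{pa}(i)})},
$$

taken to be zero when a denominator vanishes. This is checked by summing out leaves. If a nonnegative measure has marginals $\nu\le\mu$, then $\mu-\nu\in\mathcal M(\Omega)$. Adding a realization of $\mu-\nu$ therefore *completes* the measure to a member of $\mathcal P(\mu)$.

**Counting components.** For a box $S$, let $c_S(z)$ be the number of connected components of the subgraph induced by $D_S(z)=\{i:z_i\notin S_i\}$. Each component has one node closest to the root, so

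$$
c_S(z)=\mathbf 1[z_r\notin S_r]+\sum_{i\ne r}\mathbf 1[z_{\mathrm{pa}(i)}\in S_{\mathrm{pa}(i)},\ z_i\notin S_i].
$$

Hence every $q\in\mathcal P(\mu)$ satisfies

$$
\mathbb E_q\,c_S=\mu_r(S_r^c)+\sum_{i\ne r}\mu_{\mathrm{pa}(i),i}(S_{\mathrm{pa}(i)}\times S_i^c)=1-I(S;\mu). \tag{6}
$$

The last equality uses $\mu_{ji}(S_j\times S_i^c)=\mu_j(S_j)-\mu_{ji}(S_j\times S_i)$, and the fact that the root has $d_r$ children while any other node $j$ has $d_j-1$. Since $c_S=0$ on $S$ and $c_S\ge1$ off $S$,

$$
q(S)\ge I(S;\mu),\quad\text{with equality if } c_S\le1 \text{ holds } q\text{-almost surely}. \tag{7}
$$

Equations (6) and (7) also hold for Borel boxes in general spaces.

## A Proof of Theorem 4.1

Call $g:\Omega\to\mathbb R$ *$A$-admissible* if

$$
g(z_K,a_{V\setminus K})+g(a_K,z_{V\setminus K})\ge g(a)+g(z)\qquad\text{for all }a\in A,\ z\in\Omega,\ K\subseteq V.
$$

We call the two assignments on the left the *hybrids* of $a$ and $z$.

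**Lemma A.1.** *Let $A$ be a box and let $g$ be $A$-admissible. Some maximizer $p$ of $\mathbb E_p\,g$ over $\mathcal P(\mu)$ satisfies $p(A)=L(A)=\max_{S\preceq A}I(S;\mu)$.*

*Proof.* Among the maximizers of $\mathbb E_p\,g$, let $\mathcal F$ be the set of those that minimize $p(A)$. This set is nonempty and convex. Since $\Omega$ is finite, averaging finitely many members gives a $p\in\mathcal F$ whose support contains the support of every member. Define

$$
S_i=\{a_i:a\in A,\ p(a)>0\}.
$$

Then $S\preceq A$ and $A\cap\operatorname{supp}p\subseteq S$, so $p(A)=p(S)$.

We claim that $c_S\le1$ on $\operatorname{supp}p$. Suppose instead that $p(z)>0$ and $D_S(z)$ has at least two components. Then there are $u,v\in D_S(z)$ and a node $i$ on the path between them with $z_i\in S_i$. Choose $a\in A\cap\operatorname{supp}p$ with $a_i=z_i$. Since $z$ is in the support but not in $S$, we have $z\notin A$. In particular, $z\neq a$.

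Let $K$ be the component of $G-i$ containing $u$, so that $v\notin K$. With $\varepsilon=\min\{p(a),p(z)\}$, set

$$
z'=(z_K,a_{V\setminus K}),\qquad z''=(a_K,z_{V\setminus K}),\qquad q=p+\varepsilon(\delta_{z'}+\delta_{z''}-\delta_a-\delta_z).
$$

Every edge lies in $K\cup\{i\}$ or in $V\setminus K$. Because $a_i=z_i$, on either set the restrictions of $z',z''$ are those of $a,z$ in some order. Thus $q\in\mathcal P(\mu)$. By admissibility, $q$ also maximizes the expectation of $g$.

Some coordinate satisfies $z_j\notin A_j$, and one hybrid inherits it. So at most one hybrid lies in $A$, and

$$
q(A)-p(A)=\varepsilon\big(\mathbf 1_A(z')+\mathbf 1_A(z'')-1\big)\le0.
$$

The definition of $\mathcal F$ forces equality. Hence $q\in\mathcal F$, and one hybrid lies in $A$. That hybrid has positive mass under $q$, and therefore under $p$, so it lies in $S$. But $z'_u=z_u\notin S_u$ and $z''_v=z_v\notin S_v$. This contradiction proves the claim.

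By (7), $p(A)=p(S)=I(S;\mu)$. Also by (7), $I(S';\mu)\le L(S')\le L(A)$ for every $S'\preceq A$. Therefore

$$
p(A)=I(S;\mu)\le\max_{S'\preceq A}I(S';\mu)\le L(A)\le p(A).\qquad\square
$$

*Proof of the theorem.* We check that $g=\mathbf 1_{B\setminus A}$ is $A$-admissible. Since $g(a)=0$ and $g\ge0$, only $z\in B\setminus A$ needs attention. By stability, both hybrids lie in $B$. One of them inherits a coordinate $z_j\notin A_j$, and so lies in $B\setminus A$, as required.

Lemma A.1 now gives the formula for $L(A)$ and a distribution attaining both $L(A)$ and $U(B\setminus A)$. If their sum is positive, this distribution attains equality in (2). If the sum is zero, both sides of (2) equal $1$. $\square$

## B Proof of Theorem 4.2

The source sides of the cuts of $\mathcal N(A,\mu)$ are exactly the sets $\{s\}\cup\{(i,a):a\in S_i\}$ with $S\preceq A$. The capacity of such a cut is the middle expression in (6), which equals $1-I(S;\mu)$. Equation (4) follows from (3) and the max-flow min-cut theorem.

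Rescaling (4) shows that, for $\nu\in\mathcal M(\Omega)$, the value $\operatorname{maxflow}\mathcal N(A,\nu)$ is the largest mass that a measure with marginals $\nu$ can place outside $A$. This is trivially true for $\nu=0$ as well.

If $\nu\in\mathcal M(B)$ and $\nu\le\mu$, such a measure is carried by $B$ and can be completed to a member of $\mathcal P(\mu)$. This proves "$\ge$" in (5).

Conversely, the restriction of any $p\in\mathcal P(\mu)$ to $B$ has marginals $\nu\in\mathcal M(B)$ with $\nu\le\mu$. It places mass $p(B\setminus A)$ outside $A$, which proves "$\le$".

For the size bounds, discard all variables and arcs corresponding to zero entries of $\mu$. $\square$

## C Proof of Theorem 4.3

**Lemma C.1.** *For finite domains and boxes $A^1\subseteq\dots\subseteq A^k$, some $p\in\mathcal P(\mu)$ satisfies $p(A^j)=L(A^j)$ for all $j$.*

*Proof.* For $l>j$, the function $-\mathbf 1_{A^l}$ is $A^j$-admissible. Indeed, if $z\in A^l$, both hybrids lie in $A^l$ and both sides of the inequality equal $-2$. If $z\notin A^l$, the right side is $-1$ and at most one hybrid lies in $A^l$.

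Now use downward induction on $j$. If $p(A^{j+1}),\dots,p(A^k)$ have a common minimizer, their common minimizers are exactly the maximizers of $\mathbb E_p\,g$ for $g=-\sum_{l>j}\mathbf 1_{A^l}$. This $g$ is $A^j$-admissible. By Lemma A.1, one of these maximizers also minimizes $p(A^j)$. $\square$

*Proof of the theorem.* Let $\mathcal C=\{A,B\}$ in case (a), and $\mathcal C=\{(-\infty,t]^n:t\in\mathbb Q\}$ in case (b). For each $i$, choose a sequence of Borel subsets of $\Omega_i$ that separates points and includes the $i$th side of every box in $\mathcal C$. Their indicators define an injective Borel map $\phi_i:\Omega_i\to\{0,1\}^{\mathbb N}$. By the Lusin–Souslin theorem [11, §15.A], its image is Borel and it is a Borel isomorphism onto that image. Put $\phi=(\phi_i)_{i\in V}$.

The first $m$ sets partition each $\Omega_i$ into finitely many nonempty cells. Regarding the cells as values gives a finite problem on $G$, and every $q\in\mathcal P(\mu)$ induces a feasible distribution for it.

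Consider the boxes of $\mathcal C$ whose sides have all appeared among the first $m$ sets. For large $m$, apply Theorem 4.1 to them in case (a), and Lemma C.1 in case (b). Place the resulting mass of each product cell at one point of that cell, obtaining a distribution $p_m$ on $\Omega$.

The space $(\{0,1\}^{\mathbb N})^n$ is compact and metrizable. Along a subsequence, the images of $p_m$ under $\phi$ therefore converge weakly to some $p$. Cylinder sets are clopen, so their probabilities converge. The node and edge marginals of $p$ thus agree with the images of those in $\mu$ on all cylinders, and hence on all Borel sets.

In particular, $p$ is carried by $\phi(\Omega)$ and can be regarded as a member of $\mathcal P(\mu)$. Along the subsequence, $p_m(F)\to p(F)$ for every $F\in\mathcal C$.

In case (a), for every $q\in\mathcal P(\mu)$ and all large $m$, the finite theorem and (7) give

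$$
p_m(A)\le\sup_{S\preceq A}I(S;\mu)\le q(A),\qquad p_m(B\setminus A)\ge q(B\setminus A).
$$

Passing to the limit shows that $p$ attains both extrema. Taking $q=p$ then identifies $p(A)$ with the supremum. The ratio formula follows as before.

In case (b), the first pair of inequalities holds for each box $(-\infty,t]^n$ with rational $t$. So $p$ minimizes the distribution function of $\max_iZ_i$ at every rational point, and by right continuity at every real point. Part (a), with $B=\Omega$, identifies the minimum with the stated supremum. $\square$

## D Proof of Theorem 4.4

### D.1 Families with a junction tree

Subdivide each edge $CC'$ of the junction tree by a new node labeled $C\cap C'$. To a node labeled $D$, attach a variable with domain $\prod_{i\in D}\Omega_i$. On the edge between $C$ and $C\cap C'$, prescribe the law of $(Z_C,Z_{C\cap C'})$, which is determined by $\mu_C$.

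Under any distribution with these edge marginals, adjacent variables agree almost surely on their shared coordinates. By the junction-tree property, all the variables are then restrictions of a unique $z\in\Omega$. This identifies these distributions with $\mathcal P(\mu)$.

Local events become boxes, with the new nodes unrestricted. Replacing each $A_C$ by $A_C\cap B_C$ leaves the event $A$ unchanged and makes the two boxes nested. Theorem 4.1 applies. $\square$

### D.2 Families without a junction tree

Join two variables if they lie in a common member of $\mathcal H$. By [2], $\mathcal H$ has a junction tree if and only if this graph is chordal and each of its cliques lies in a member of $\mathcal H$. Taking a minimal uncovered clique or a chordless cycle, we find a set $W$, relabeled as $\{1,\dots,k\}$, of one of two kinds:

1. $k\ge3$, and every proper subset of $W$ lies in a member of $\mathcal H$, but $W$ does not.
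2. $k\ge4$, and $1,\dots,k$ is a chordless cycle.

Make all variables outside $W$ constant.

*First kind.* Let $\Omega_i$ consist of the $i$-element subsets of $\{1,\dots,k+1\}$. A permutation $\pi$ of this set defines a chain $z(\pi)$ by $z(\pi)_i=\{\pi(1),\dots,\pi(i)\}$, for $1\le i\le k$. Let $\mu$ be the marginals of the uniform distribution on these chains.

All pair marginals within $W$ are prescribed, so every $p\in\mathcal P(\mu)$ is carried by chains. A chain with coordinate $i$ deleted has exactly two completions. Their permutations differ by the transposition $s_i=(i\ \ i+1)$ of positions. The marginal constraints are therefore equivalent to

$$
p(z(\pi))+p(z(\pi s_i))=\frac2{(k+1)!}\qquad\text{for all }\pi\text{ and }i.
$$

The $s_i$ generate the symmetric group, so the nonnegative solutions are exactly

$$
p(z(\pi))=\frac{1+\theta\operatorname{sgn}\pi}{(k+1)!},\qquad -1\le\theta\le1.
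$$

Choose an even permutation $\sigma$ with $\sigma(1)=k+1$ and $\sigma(k+1)=1$. One exists because at least two positions remain free. Let $x=z(\mathrm{id})$ and $x'=z(\sigma)$, and set

$$
A=\{x\},\qquad B=\prod_i\{x_i,x_i'\}.
$$

Every $x_i$ contains $1$ but not $k+1$, and every $x_i'$ contains $k+1$ but not $1$. So $x$ and $x'$ are the only chains in $B$. They have equal probability for every $\theta$, which gives $R(A\mid B)=1/2$. On the other hand, $\theta=-1$ shows that $L(A)=0$, and $\theta=1$ shows that $U(B\setminus A)>0$.

*Second kind.* A member of $\mathcal H$ meets $W$ in at most one node or in an edge of the cycle, and every cycle edge occurs in this way. Take the preceding example with three variables, and let $Z_4,\dots,Z_k$ be copies of $Z_3$. Copy the third sides of $A$ and $B$ accordingly.

The marginals on the edges $(3,4),\dots,(k-1,k)$ force the copies to agree. The edges $(1,2)$, $(2,3)$ and $(k,1)$ then impose exactly the three pair marginals of that example, so the same conclusion holds. $\square$

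## E Proof of Theorem 5.1

### E.1 Caterpillars

We use the following LP from [17, Theorem 4.2]:

$$
U(B\setminus\{x\})=\max\{|\nu|:\nu\in\mathcal M(B),\ \nu\le\mu,\ I(\{x\};\nu)\le0\}. \tag{8}
$$

It also follows from (3). After rescaling, (3) says that $\nu$ has a realization vanishing at $x$ exactly when $I(\{x\};\nu)\le0$. Completing such a realization gives "$\ge$" in (8), and restricting a distribution to $B\setminus\{x\}$ gives "$\le$".

Root the caterpillar at the first node of its central path. For each path node $i$ and each $a\in B_i$, build a gadget by connecting the following in series:

- one arc of capacity $\mu_i(a)$;
- for each leaf $\ell$ attached to $i$ off the path, a bundle of parallel arcs of capacities $\mu_{i\ell}(a,b)$, one for each $b\in B_\ell$.

For consecutive path nodes $i,j$, join the end of gadget $(i,a)$ to the start of gadget $(j,b)$ by an arc of capacity $\mu_{ij}(a,b)$. Identify the starts of the first node's gadgets with the source, and the ends of the last node's gadgets with the sink. There are $O(N)$ arcs of positive capacity.

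Read the flow on each arc as the corresponding entry of $\nu$. Flow conservation is precisely marginal consistency at the path nodes. At an attached leaf $\ell$, define $\nu_\ell$ by marginalizing $\nu_{i\ell}$. Then $\nu_\ell\le\mu_\ell$ holds automatically.

Feasible flows thus correspond to vectors $\nu\in\mathcal M(B)$ with $\nu\le\mu$, and the flow value is $|\nu|$. By the computation in (6), the remaining constraint of (8) is

$$
\nu_r(x_r)-\sum_{i\ne r}\ \sum_{b\in B_i\setminus\{x_i\}}\nu_{\mathrm{pa}(i),i}(x_{\mathrm{pa}(i)},b)\le0.
$$

This is one budget with coefficients in $\{0,\pm1\}$. $\square$

### E.2 All other trees

If $G$ is not a caterpillar, deleting its leaves yields a tree with a node of degree at least three. So $G$ contains three paths $Y_0-Y_j-X_j$, for $j=1,2,3$, sharing only $Y_0$. Make all other variables constant.

Let $T\subseteq W_1\times W_2\times W_3$ be a set of $m$ triples, where the $W_j$ are disjoint and each of their elements occurs in some triple. A *fractional matching* gives the triples nonnegative weights $w_e$, with total weight at most $1$ at each element. Let $w^*(T)$ be the largest total weight of a fractional matching.

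**Lemma E.1.** *There is an instance of (1) on $G$, with all entries of $\mu$ multiples of $1/(m+1)$, such that*

$$
U(B\setminus\{x\})=\frac{w^*(T)}{m+1},\qquad R(\{x\}\mid B)=\frac1{1+w^*(T)}.
$$

*Proof.* Let $Y_0$ be uniform on $T\cup\{*\}$. Let $Y_j$ be the $j$th coordinate of $Y_0$, with $Y_j=*$ if $Y_0=*$. Given $Y_j=v$, let the bit $X_j$ equal $1$ with probability $1/\deg v$. Here $\deg v$ counts the triples containing $v$, and $\deg *=1$. All marginal entries are multiples of $1/(m+1)$, and

$$
\mu(Y_j=v,\ X_j=1)=\frac1{m+1}\qquad\text{for every }v. \tag{9}
$$

Let $B=\{X_1=X_2=X_3=1\}$, and let $x\in B$ have all four $Y$ coordinates equal to $*$. Under every $p\in\mathcal P(\mu)$, the events $\{x\}$ and $\{Y_0=*\}$ agree almost surely. Thus $L(\{x\})=1/(m+1)$.

For any such $p$, the weights $w_e=(m+1)\,p(\{Y_0=e\}\cap B)$ form a fractional matching by (9). Their total is $(m+1)\,p(B\setminus\{x\})$.

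Conversely, given a fractional matching $w$, place mass $w_e/(m+1)$ on the assignment with $Y_0=e$, $Y_j=e_j$ and $X_j=1$. The marginals of this measure are at most $\mu$, by $w_e\le1$ and (9). Completing it gives a distribution with $p(B\setminus\{x\})\ge\sum_ew_e/(m+1)$.

This determines $U(B\setminus\{x\})$, and (3) gives $R$. $\square$

Large denominators of fractional matching numbers are a known phenomenon [4]. We need an explicit 3-partite example.

**Lemma E.2.** *For each $k\ge1$ there is such a set $T$ with $3k$ triples and $w^*(T)=k+1-2^{-k}$.*

*Proof.* For $j=1,\dots,k$, take the triples

$$
a_j=(u_j,v_j',t_j),\qquad b_j=(u_j,v_j,t_{j+1}),\qquad c_j=(u_j',v_j,t_j).
$$

Give $a_j$ and $c_j$ weight $2^{-j}$, and give $b_j$ weight $1-2^{-j}$. The load is exactly $1$ at $u_j$, $v_j$ and $t_j$ for $j\le k$, and less than $1$ elsewhere. The total weight is

$$
\sum_{j=1}^k(1+2^{-j})=k+1-2^{-k}.
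$$

For the upper bound, assign $2^{j-k-1}$ to each of $u_j$ and $v_j$. Assign $1-2^{j-k-1}$ to $t_j$ for $j\le k+1$, and assign $0$ to the primed elements. These values are nonnegative and sum to $1$ on every triple. By weak duality, $w^*(T)$ is at most their total, which is

$$
\sum_{j=1}^k(1+2^{j-k-1})=k+1-2^{-k}.\qquad\square
$$

*Proof of Theorem 5.1(b).* Apply Lemma E.1 to this $T$, so that the domains have size $O(k)$. Take any $(M,h,C)$ flow representation of $U(B\setminus\{x\})$, and multiply its capacities and right-hand sides by $m+1$. The result is an LP with integer data and optimal value $k+1-2^{-k}$.

Flows are nonnegative and the optimum is finite, so it is attained at a vertex. This vertex solves a nonsingular $M\times M$ system $Qf=b$ of tight constraints, with $b$ integral. The flow value is an integer combination of the entries of $f$. By Cramer's rule, $\det Q$ times the optimal value is an integer. Hence $2^k$ divides $\det Q$, and $|\det Q|\ge2^k$.

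At most $h$ rows of $Q$ are budget rows. Up to sign, the others are unit rows or rows of the network's incidence matrix. Any square matrix made only of rows of these last two kinds has determinant in $\{0,\pm1\}$, by total unimodularity.

Each budget row is a combination of $M$ unit rows with coefficients of absolute value at most $C$. Expanding the determinant by multilinearity in the budget rows gives $|\det Q|\le(MC)^h$. Therefore $(MC)^h\ge2^k$. $\square$
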